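\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\msgn}{\mathbf{msgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Convergence of Spectral Descent and Muon for Deep ReLU Networks in Polylogarithmically Many Iterations}}
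\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon and its momentum-free version, Spectral Descent, train ReLU networks quickly, although both can fail on convex Lipschitz functions. We prove that they converge on deep ReLU networks, where they can be exponentially faster than gradient descent. Take $n$ inputs with a fixed angular separation, arbitrary labels, and a Gaussian-initialized network of fixed depth and width $m\ge\sqrt n\polylog n$, with suitably centered and scaled output. Under the exponential loss, full-batch Muon on all layers, with a constant step size and any fixed momentum, fits every label in $(1+n/m)\polylog n$ iterations. The same count suffices to reach any fixed level of the cross-entropy loss. With weight decay toward the initialization, it suffices to fit every label under cross-entropy as well. Thus $\polylog n$ iterations are enough once $m\ge n$. In contrast, we construct nearly orthogonal data on which every method that moves in the span of its gradients needs $\Omega(n^{1/4})$ iterations to reach loss below $1/4$ in the infinite-width kernel limit. The main step is to determine, up to logarithms, the worst-case spectral-norm margin of a random ReLU network.
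\end{abstract}

\section{Introduction}

Muon \citep{jordan} updates each weight matrix along the polar factor of its momentum. Without momentum it is Spectral Descent (SD). Most analyses of these methods assume a smooth objective, which excludes ReLU networks.

\citet{yhl} proved linear convergence of SD for non-smooth convex functions that are sharp and very well conditioned. They also observed that SD and Muon reduce the cross-entropy loss of ReLU networks much faster than gradient descent (GD), and they left a convergence theory for such networks open. Lipschitz continuity alone cannot supply this theory. With fixed momentum, Muon can fail on a convex Lipschitz function whatever the step sizes \citep{parshakova,lai}. An explanation must therefore use the structure of the network, and it should account for the speed as well as the convergence.

\paragraph{Our Goal and Contributions.}
We ask how many iterations Muon needs to train a deep ReLU network on $n$ arbitrary labeled points, and whether a well-tuned gradient method could do as well. Table~\ref{tab} summarizes the answers.
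\begin{itemize}
\item \textit{Convergence in Polylogarithmically Many Iterations:} Theorem~\ref{thm:main} shows that $\widetilde O(1+n/m)$ iterations suffice at every width $m\ge\widetilde\Omega(\sqrt n)$. Up to logarithms, these are all the widths at which arbitrary labels can be represented. The theorem covers any fixed depth, multiple classes, every momentum $\beta\in[0,1)$, and exact or approximate orthogonalization. With two or more hidden layers, the only assumption on the data is pairwise separation.

\item \textit{The Spectral Margin of a Random Network:} Proposition~\ref{prop:margin} shows that the tangent features separate any given labeling with margin $\widetilde\Omega(\min\{1,\sqrt{m/n}\})$ in the spectral norm. This is optimal up to logarithms. For typical labels the Euclidean margin is $O(n^{-1/2})$ at every width.

\item \textit{An Exponential Separation:} Theorem~\ref{thm:lower} gives data on which GD, heavy ball, Nesterov's method and all other gradient-span methods need $\Omega(n^{1/4})$ iterations in the kernel limit. On the same network, data and loss, Muon needs $\polylog n$ iterations.
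\end{itemize}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
 & Optimizer & Loss & Width & Iterations\\
\midrule
\citet{zougu} & GD & squared & $\widetilde\Omega(n^{8})$ & $\widetilde O(n^2)$\\
\citet{chen} & GD & cross-entropy & $\widetilde\Omega(n^{12})$ & $\mathrm{poly}(n,1/\varepsilon)$\\
\midrule
Theorem~\ref{thm:main}(1) & SD, Muon & exponential & $\widetilde\Omega(\sqrt n)$ & $\widetilde O(1+n/m)$\\
Theorem~\ref{thm:main}(2) & SD, Muon & cross-entropy & $\widetilde\Omega(\sqrt n)$ & $\widetilde O((1+n/m)/\varepsilon)$\\
Theorem~\ref{thm:main}(3) & with anchored decay & cross-entropy & $\widetilde\Omega(\sqrt n)$ & $\widetilde O(1+n/m)$\\
\midrule
Theorem~\ref{thm:lower} & any span method & either of these & $m\to\infty$ & $\Omega(n^{1/4})$\\
\bottomrule
\end{tabular}
\caption{Reaching loss $\varepsilon<1/4$ with a deep ReLU network on separated data. Depth, separation and momentum are fixed, and logarithms of $n$ and $1/\varepsilon$ are hidden. Output scalings differ between papers. Our width $\sqrt n$ uses a centered, rescaled output. With the standard uncentered output and fixed $\varepsilon$, we need width $\widetilde\Omega(n^{4/5})$.}
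\label{tab}
\end{table}

\section{Related Work}

\paragraph{Spectral Descent and Muon without Smoothness.}
SD is steepest descent in the spectral norm \citep{carlson,bernstein}. For general non-smooth objectives, \citet{lai} prove asymptotic stationarity of bounded Muon trajectories when the momentum tends to one. \citet{litsuchiya} prove rates to approximate stationary points by treating finite Newton--Schulz iterations as a smoothing. Stationarity does not imply a small loss. The work closest to ours in aim is that of \citet{roy}, who give training-loss guarantees for Muon with finitely many Newton--Schulz steps. We claim no priority for a training-loss guarantee as such. What is new, to our knowledge, is the polylogarithmic iteration count for deep networks on arbitrary separated data, its extension down to width $\sqrt n$, and the separation from all span methods.

\paragraph{Advantages over Gradient Descent.}
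Speedups are known for matrix factorization and linear transformers \citep{ma}, for linear associative memories \citep{liwang,kim}, and for smooth stochastic optimization \citep{tao}. \citet{davis} compare one-step guarantees in deep networks and show that spectral steps are favored when the gradient has a large nuclear-to-Frobenius ratio. They verify this along trajectories of spiked random feature models. We bound the nuclear norm of the gradient from below along the whole trajectory of a ReLU network with all layers trained.

\paragraph{Margins and Weight Decay.}
The spectral margin governs Muon for linear classifiers \citep{fan} and its late phase on smooth homogeneous networks \citep{gronich}. Our descent argument follows the boosting tradition \citep{freund}, and it controls momentum through ratios of loss derivatives as in \citet{fan}. The cross-entropy bound uses an estimate familiar from greedy approximation \citep{devore}. The Frank--Wolfe view of weight decay appears in \citet{pethick,sfyraki,yhl}.

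\paragraph{Overparameterized Networks.}
We use the stability of gradients near a random initialization \citep{allenzhu,zougu}, margins of tangent features \citep{ji,chen}, and output centering and scaling \citep{chizat}. Width $\widetilde O(\sqrt n)$ was reached for GD with smooth activations and random data by \citet{bombari}. Iteration counts independent of $n$ are known for natural gradient descent on wide two-layer networks \citep{zhang}, which inverts the Gram matrix of per-sample gradients. Muon sees only the gradient of the total loss. Our lower bound adapts the chain of \citet{nesterov}. \citet{ouyang} use such chains for linear logistic regression, whereas we must realize one inside the ReLU tangent kernel.

\section{Preliminaries}

\subsection{Notations and Muon Optimizer}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. For a tuple of matrices $\theta=(W_1,\dots,W_{L+1})$, set
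\[
\|\theta\|=\max_\ell\|W_\ell\|_2,\qquad \|\theta\|_*=\sum_\ell\|W_\ell\|_* .
\]
These norms are dual for the trace inner product. If $U\Sigma V^\top$ is a compact SVD of $G$, then $\msgn(G)=UV^\top$. On tuples, $\msgn$ acts layer by layer.

Let $G^{(t)}$ be the gradient of the objective $f$ at $\theta^{(t)}$, and let $B^{(-1)}=0$. We study
\begin{equation}\label{eq:muon}
B^{(t)}=\beta B^{(t-1)}+G^{(t)},\qquad
\theta^{(t+1)}=\theta^{(t)}-\eta\bigl(D^{(t)}+\lambda(\theta^{(t)}-\theta^{(0)})\bigr),
\end{equation}
where $D^{(t)}$ is any direction that satisfies, for a fixed $\nu\in(0,1]$,
\begin{equation}\label{eq:polar}
\|D^{(t)}\|\le1,\qquad \ip{D^{(t)}}{B^{(t)}}\ge\nu\|B^{(t)}\|_* .
\end{equation}
Muon is the case $\lambda=0$ and $D^{(t)}=\msgn(B^{(t)})$, for which $\nu=1$. SD has in addition $\beta=0$. Values $\nu<1$ allow approximate orthogonalization. We call $\lambda>0$ \emph{anchored weight decay}: it pulls toward the initialization, whereas the usual decay pulls toward zero.

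Throughout, $c$ and $C$ denote positive constants that depend only on $L$ and $\nu$.

\subsection{This work: Deep ReLU Networks}
The data are unit vectors $x_1,\dots,x_n\in\R^d$ with labels $y_i\in[K]$, where $2\le K\le\min\{m,n\}$. With $\sigma(u)=\max\{u,0\}$, the network with $L$ hidden layers of width $m$ is
\[
h^0=x,\qquad z^\ell=W_\ell h^{\ell-1},\quad h^\ell=\sigma(z^\ell)\quad(1\le\ell\le L),\qquad F(\theta,x)=W_{L+1}h^L\in\R^K .
\]
The symbol $\nabla$ denotes any output of backpropagation, with arbitrary values $\sigma'(0)\in[0,1]$.

Let $\A=\{(i,k):i\in[n],\ k\ne y_i\}$. For $a=(i,k)\in\A$, put
\[
g_a(\theta)=F_k(\theta,x_i)-F_{y_i}(\theta,x_i),\qquad J_a=\nabla g_a(\theta^{(0)}).
\]
Given an output scale $\alpha>0$, the logits are either $\alpha F(\theta,x)$ (\emph{uncentered}) or $\alpha(F(\theta,x)-F(\theta^{(0)},x))$ (\emph{centered}). The logit differences are accordingly $s_a(\theta)=\alpha g_a(\theta)$ or $s_a(\theta)=\alpha(g_a(\theta)-g_a(\theta^{(0)}))$. We minimize $f(\theta)=\Phi(s(\theta))$, where $\Phi$ is the exponential or the cross-entropy loss:
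\[
\Phi_{\exp}(s)=\frac1n\sum_{a\in\A}e^{s_a},\qquad
\Phi_{\rm ce}(s)=\frac1n\sum_{i=1}^n\log\Bigl(1+\sum_{k\ne y_i}e^{s_{ik}}\Bigr).
\]
In both cases $f(\theta)\le1/(4n)$ implies that every sample is classified correctly. Both functions $\Phi$ are convex, and their partial derivatives $\pi_a=\partial_a\Phi>0$ satisfy
\begin{equation}\label{eq:ratio}
e^{-2\|s-s'\|_\infty}\le\pi_a(s')/\pi_a(s)\le e^{2\|s-s'\|_\infty}.
\end{equation}

\paragraph{Organization.}
Section~\ref{sec:main} proves the convergence theorem from two properties of the initialization, which are established in the appendices. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:disc} describes what remains open.

\section{Main Results}\label{sec:main}

We work under two assumptions.

\begin{assumption}[Separation]\label{ass:sep}
For some $\delta\in(0,1)$, we have $|\ip{x_i}{x_j}|\le1-\delta$ for all $i\ne j$. If $L=1$, we also assume $X^\top X\succeq\delta^2I$, where $X=[x_1,\dots,x_n]$.
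\end{assumption}

For $L\ge2$ and $\delta=1/2$, this allows $n$ to be exponential in $d$. The case $L=1$ is included because it is the architecture in the experiments of \citet{yhl}.

\begin{assumption}[Initialization]\label{ass:init}
The entries of $\theta^{(0)}$ are independent $\mathcal N(0,2/m)$ variables. If the logits are uncentered, then $\alpha\le\sqrt m$.
\end{assumption}

By homogeneity, the uncentered network with $\alpha=\sqrt m$ has the output distribution of the standard He initialization.

\subsection{Geometry of the Network in the Spectral Norm}

The first property is the source of the speedup. A single direction of spectral norm one improves all samples at once, at a rate that is almost independent of $n$ when $m\ge n$.

\begin{proposition}[Spectral margin]\label{prop:margin}
There are constants $c_0\in(0,1)$ and $C$ with the following property. Suppose that Assumptions~\ref{ass:sep} and~\ref{ass:init} hold, $q\ge\log(4n/\delta)$, and $m\ge C\delta^{-2}q^5\sqrt n$. Put
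\begin{equation}\label{eq:gamma}
\gamma=\frac{c_0\,\delta^2}{q^4\sqrt{1+n/m}} .
\end{equation}
With probability at least $1-e^{-q}/2$, there is a tuple $Z$ with $\|Z\|\le1$ and $\ip{J_a}{Z}\le-\gamma$ for all $a\in\A$.
\end{proposition}

The proof, in Appendix~\ref{app:margin}, constructs $Z$ from rapidly oscillating functions of the preactivations in two consecutive layers. Such a function correlates with the ReLU kink of its own sample and is almost orthogonal to the features of all other samples.

\begin{remark}[Optimality of the margin]
Take $K=2$ and uniformly random labels. The $J_a$ then carry independent random signs and have bounded norm by Lemma~\ref{lem:stab} below. Hence their average $\bar J$ has Frobenius norm $O(n^{-1/2})$ for most labelings. The Euclidean margin is at most $\|\bar J\|_F$. The spectral margin is at most $\|\bar J\|_*\le\min\{C,\sqrt{(L+1)m}\,\|\bar J\|_F\}$. For fixed $\delta$, \eqref{eq:gamma} is therefore optimal up to logarithms.
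\end{remark}

The second property controls the kinks. It is a fixed-depth form of the perturbation estimates of \citet{allenzhu}. We prove it in Appendix~\ref{app:stab}, because we need a bound that does not grow with $m$.

\begin{lemma}[Stability in a spectral ball]\label{lem:stab}
Suppose that Assumption~\ref{ass:init} holds, $q\ge\log(4n)$, and $(Cq/m)^{3/2}\le\rho\le c$. Put $\xi=C\rho^{1/3}\sqrt{\log(1/\rho)}$. With probability at least $1-e^{-q}/2$, for all $a\in\A$ and all $\theta,\theta'$ within $\|\cdot\|$-distance $\rho$ of $\theta^{(0)}$,
\begin{gather*}
|g_a(\theta^{(0)})|\le C\sqrt{q/m},\qquad \|J_a\|_*\le C,\qquad \|\nabla g_a(\theta)-J_a\|_*\le\xi,\\
|g_a(\theta')-g_a(\theta)-\ip{J_a}{\theta'-\theta}|\le\xi\|\theta'-\theta\| .
\end{gather*}
\end{lemma}

\subsection{Convergence Analysis of Spectral Descent and Muon}

\begin{theorem}[Convergence on deep ReLU networks]\label{thm:main}
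There are positive constants $c_1,c_2,C_0,C_1$, depending only on $L$ and $\nu$, with the following property. Suppose that Assumptions~\ref{ass:sep} and~\ref{ass:init} hold. Let $q\ge\log(4n/\delta)$, $\varepsilon\in[e^{-q},1]$ and $\beta\in[0,1)$, and define $\gamma$ by \eqref{eq:gamma}. Consider one of three settings:
\begin{enumerate}[nosep,leftmargin=*]
\item \textnormal{Exponential loss:} $\lambda=0$ and $H=1$.
\item \textnormal{Cross-entropy loss:} $\lambda=0$ and $H=(q/\varepsilon)^{1/\nu}$.
\item \textnormal{Cross-entropy loss with anchored decay:} $\lambda=c_2\alpha\gamma/q$ and $H=q$.
\end{enumerate}
Suppose that
\[
m\ge C_0\,\delta^{-4}q^{13}\sqrt n,\qquad \alpha\ge C_0Hq^7\gamma^{-4},\qquad \eta=\frac{c_1(1-\beta)\gamma}{\alpha q}.
\]
Then, with probability at least $1-e^{-q}$, every sequence generated by \eqref{eq:muon}--\eqref{eq:polar} satisfies $f(\theta^{(T)})\le\varepsilon$ for
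\[
T=\Bigl\lceil\frac{C_1Hq^2}{(1-\beta)\gamma^2}\Bigr\rceil
=O\Bigl(\frac{Hq^{10}}{(1-\beta)\delta^4}\Bigl(1+\frac nm\Bigr)\Bigr).
\]
In particular, taking $\varepsilon=e^{-q}$ in settings 1 and 3 gives zero training error.
\end{theorem}

\begin{proof}
\emph{Step 1: Parameters.}
Put $\tau=\alpha\eta=c_1(1-\beta)\gamma/q$ and $\rho=c_3\gamma^3q^{-6}$. Since $\log(1/\rho)\le\log(1/c_3)+Cq$, we can choose $c_3$, given $c_1$, so that Lemma~\ref{lem:stab} has $\xi\le c_1\gamma/q$. The width condition gives
\[
m\gamma^2\ge\tfrac12c_0^2\delta^4q^{-8}\min\{m,m^2/n\}\ge\tfrac12c_0^2C_0q^5 ,
\]
so $\rho\ge(Cq/m)^{3/2}$ when $C_0$ is large. We work on the event where Proposition~\ref{prop:margin} and Lemma~\ref{lem:stab} both hold. The constants are chosen in the order $c_1,c_2,c_3,C_1,C_0$, with $c_1,c_2\le1$.

Since $\eta\lambda\le1$, induction in \eqref{eq:muon} gives
\[
\|\theta^{(t)}-\theta^{(0)}\|\le\min\{\eta t,1/\lambda\},\qquad \|\theta^{(t+1)}-\theta^{(t)}\|\le2\eta .
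\]
The condition on $\alpha$ gives $\eta T\le2c_1C_1Hq/(\gamma\alpha)\le\rho$. Hence all iterates up to time $T$ lie in the ball of Lemma~\ref{lem:stab}, and one step changes each $s_a$ by at most $C\tau$.

Write $f_t=f(\theta^{(t)})$ and $\pi_a^{(t)}=\pi_a(s(\theta^{(t)}))$, and define
\[
P_t=\sum_a\pi_a^{(t)},\qquad \widehat G_t=\sum_a\pi^{(t)}_aJ_a,\qquad N_t=\|\widehat G_t\|_* .
\]
Testing against $-Z$ gives
\begin{equation}\label{eq:N}
N_t\ge\gamma P_t .
\end{equation}

\emph{Step 2: One-step descent.}
The momentum $B^{(t)}$ is a positive multiple of
\[
M_t=\sum_{j=0}^t w_j\sum_a\pi_a^{(t-j)}\nabla g_a(\theta^{(t-j)}),\qquad w_j=\frac{\beta^j}{1+\beta+\dots+\beta^t}.
\]
By \eqref{eq:ratio}, $|\pi_a^{(t-j)}-\pi_a^{(t)}|\le(e^{uj}-1)\pi_a^{(t)}$ with $u=C\tau$. For small $c_1$ we have $u\le(1-\beta)/4$. The law $(w_j)$ is stochastically dominated by the untruncated geometric law, so
\[
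\sum_jw_j(e^{uj}-1)\le\frac{\beta(e^u-1)}{1-\beta e^u}\le\frac{4u}{1-\beta}.
\]
Lemma~\ref{lem:stab} now gives $\|M_t-\widehat G_t\|_*\le C(\xi+\tau/(1-\beta))P_t$. Moreover, \eqref{eq:polar} gives
\[
\ip{\widehat G_t}{D^{(t)}}\ge\nu N_t-2\|M_t-\widehat G_t\|_* .
\]
Integrating \eqref{eq:ratio} along the segment between consecutive vectors $s$, and using the last inequality of Lemma~\ref{lem:stab}, we obtain
\[
f_{t+1}\le f_t+\alpha\ip{\widehat G_t}{\theta^{(t+1)}-\theta^{(t)}}+(2\xi\tau+C\tau^2)P_t .
\]
Both $\xi$ and $\tau/(1-\beta)$ are at most $c_1\gamma/q$. For small $c_1$ we therefore have $\xi\le\nu\gamma/(8q)$ and
\begin{equation}\label{eq:descent}
f_{t+1}\le f_t-\tau\Bigl(\nu N_t+\lambda\ip{\widehat G_t}{\theta^{(t)}-\theta^{(0)}}-\frac{\nu\gamma}{8q}P_t\Bigr).
\end{equation}

\emph{Step 3: A bound on the remaining loss.}
Assumption~\ref{ass:init} and Lemma~\ref{lem:stab} give $|s_a(\theta^{(0)})|\le C\sqrt q$. Thus $f_0\le e^{Cq}$ for the exponential loss and $f_0\le Cq$ for cross-entropy. At the constant vector with entries $-3q$, the value of $\Phi$ is at most $Ke^{-3q}\le\varepsilon/2$. Put $\Delta_t=f_t-\varepsilon/2$. By convexity of $\Phi$ and Lemma~\ref{lem:stab},
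\begin{equation}\label{eq:gap}
\begin{aligned}
\Delta_t&\le\sum_a\pi_a^{(t)}\bigl(s_a(\theta^{(t)})+3q\bigr)\\
&\le\bigl(C_2q+\alpha\xi\|\theta^{(t)}-\theta^{(0)}\|\bigr)P_t+\alpha\ip{\widehat G_t}{\theta^{(t)}-\theta^{(0)}}
\end{aligned}
\end{equation}
for a constant $C_2\ge3$. Set $c_2=\nu/(2C_2)$ and $R=q/(c_2\gamma)$. Then $C_2q=\nu\gamma R/2$ and $\tau T/R\ge c_1c_2C_1H$.

\emph{Step 4: The three settings.}
In setting 1 we have $P_t=f_t$. By \eqref{eq:N} and \eqref{eq:descent},
\[
f_{t+1}\le(1-\nu\tau\gamma/2)f_t .
\]
Since $\tau\gamma T\ge c_1C_1q$, we get $f_T\le e^{-q}$ for large $C_1$.

In setting 2, we insert \eqref{eq:N} into \eqref{eq:descent} and \eqref{eq:gap}, and use $\alpha\|\theta^{(t)}-\theta^{(0)}\|\le\tau t$. This gives
\[
\Delta_{t+1}\le\Delta_t-\tau\nu\Bigl(1-\frac1{8q}\Bigr)N_t,\qquad
\Delta_t\le\Bigl(1+\frac1{8q}\Bigr)(R+\tau t)N_t .
\]
With $\nu'=\nu(1-1/(4q))$, it follows that $\Delta_{t+1}\le(1-\nu'\tau/(R+\tau t))\Delta_t$. Hence
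\[
\Delta_T\le f_0\,(1+\tau T/R)^{-\nu'} .
\]
Because $f_0\le Cq$ and $\varepsilon\ge e^{-q}$, we have $(2f_0/\varepsilon)^{1/\nu'}\le C(q/\varepsilon)^{1/\nu}=CH$. So $\Delta_T\le\varepsilon/2$ for large $C_1$.

In setting 3 we have $\lambda=\alpha/R$, so $\alpha\|\theta^{(t)}-\theta^{(0)}\|\le R$. Dividing \eqref{eq:gap} by $R$ gives
\[
\lambda\ip{\widehat G_t}{\theta^{(t)}-\theta^{(0)}}\ge\Delta_t/R-(\nu\gamma/2+\xi)P_t .
\]
By \eqref{eq:N}, the term $\nu N_t$ in \eqref{eq:descent} absorbs all the multiples of $P_t$. Therefore
\[
\Delta_{t+1}\le(1-\tau/R)\Delta_t .
\]
Since $\tau T/R\ge c_1c_2C_1q$, we again get $\Delta_T\le\varepsilon/2$ for large $C_1$.
\end{proof}

\begin{remark}[Width and output scale]
Fix $\delta$, and also fix $\varepsilon$ in setting 2. The condition on the scale reads $\alpha\ge\widetilde\Omega((1+n/m)^2)$, which covers three regimes.
\begin{itemize}[nosep]
\item The standard uncentered scale $\alpha=\sqrt m$ is allowed once $m\ge\widetilde\Omega(n^{4/5})$.
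\item With centered logits, every $m\ge\widetilde\Omega(\sqrt n)$ is allowed. For $d\le m$ this is optimal up to logarithms, since the network has pseudodimension $O(m^2\log m)$ \citep{bartlett}.
\item For $m\ge n$, one may take $\alpha$ and $1/\eta$ polylogarithmic in $n$ and independent of $m$, without centering. This is the width scaling of the maximal update parametrization \citep{spectral}.
\end{itemize}
\end{remark}

\begin{remark}[Newton--Schulz iterations]
Normalize each nonzero layer of $B^{(t)}$ to Frobenius norm one and apply $u\mapsto(3u-u^3)/2$ to its singular values. After $O(\log m)$ rounds, every singular value above $1/(4m)$ has moved into $[2/3,1]$. The others stay in $[0,1]$ and carry at most a quarter of the nuclear norm. So \eqref{eq:polar} holds with $\nu=1/2$, and no SVD is needed.
\end{remark}

\section{A Lower Bound for Gradient-Span Methods}\label{sec:lower}

We now show that tuning the step sizes and momenta of GD cannot reproduce Theorem~\ref{thm:main} in the kernel limit.

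\begin{definition}[Gradient-span method]
A gradient-span method with coefficient bound $\Lambda$ generates
\[
\theta^{(t+1)}=\theta^{(0)}-\alpha^{-2}\sum_{l=0}^tc_{t,l}\,G^{(l)},\qquad |c_{t,l}|\le\Lambda .
\]
The coefficients may depend in any way on the data, the initialization and the trajectory.
\end{definition}

The factor $\alpha^{-2}$ is the normalization under which the change in the logits has a finite limit as $m,\alpha\to\infty$. The bound $\Lambda$ may be an arbitrarily large function of $n$, so steps far beyond the stability threshold are allowed. The definition includes GD, heavy ball and Nesterov's method with arbitrary schedules.

\begin{theorem}[Lower bound in the kernel limit]\label{thm:lower}
Fix $L\ge1$. For every integer $T\ge1$ there is a data set with $K=2$ and $n\le CT^4$ that satisfies Assumption~\ref{ass:sep} with $\delta=1/2$ and has the following property. Fix either loss and any $\Lambda<\infty$. Under Assumption~\ref{ass:init}, let $m\to\infty$ and $\alpha\to\infty$, with $\alpha/\sqrt m\to0$ if the logits are uncentered. Then, with probability tending to one, every gradient-span method with coefficient bound $\Lambda$ satisfies
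\[
f(\theta^{(t)})\ge1/4\qquad\text{for all }0\le t\le T .
\]
\end{theorem}

\begin{proof}
Write the labels as $y_i=\pm1$ and identify $\A$ with $[n]$. The arc-cosine kernels \citep{cho} are
\begin{equation}\label{eq:arccos}
\Psi_0(u)=1-\frac{\arccos u}{\pi},\qquad \Psi_1(u)=u\Psi_0(u)+\frac{\sqrt{1-u^2}}{\pi},\qquad\text{with }\Psi_1'=\Psi_0 .
\end{equation}
We use the convergence of the tangent kernel at initialization (\citealp{jacot}; \citealp[Theorem~3.1]{arora}). In our normalization it states that $\ip{J_i}{J_{i'}}$ tends in probability to $\mathsf K_{ii'}=y_iy_{i'}\Theta(\ip{x_i}{x_{i'}})$, where
\[
\Theta(u)=2\sum_{\ell=0}^L\Psi_1^{\circ\ell}(u)\prod_{j=\ell}^{L-1}\Psi_0\bigl(\Psi_1^{\circ j}(u)\bigr).
\]
This function is smooth on $(-1,1)$. Also $\Theta'(0)>0$, because the term $\ell=0$ has positive derivative at zero and the other terms are products of positive increasing functions.

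\emph{Step 1: The data.}
Let $Q=2T$, $\mu=c/Q$ with $c$ small, and $N=\lceil\mu^{-3}\rceil$. Let $\Gamma$ be the $Q\times Q$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,\vartheta)$. The number $\vartheta\in[1-1/Q,1+1/Q]$ is chosen in Step 3. By Cauchy--Schwarz,
\[
w^\top\Gamma w=w_1^2+\sum_{j<Q}(w_{j+1}-w_j)^2-(1-\vartheta)w_Q^2\ge(1/Q-1+\vartheta)w_Q^2\ge0 .
\]
So $\Gamma$ is the Gram matrix of some vectors $u_1,\dots,u_Q$. Take orthonormal vectors $e_{y,j,r}$ orthogonal to all $u_j$. For $y=\pm1$, $j\in[Q]$ and $r\in[N]$, give the label $y$ to the unit vector
\[
x_{y,j,r}=y\sqrt\mu\,u_j+\sqrt{1-\mu\Gamma_{jj}}\;e_{y,j,r}.
\]
There are $n=2QN\le CT^4$ points. Their pairwise inner products are at most $2\mu$ in absolute value, and their Gram matrix dominates $(1-2\mu)I$. So Assumption~\ref{ass:sep} holds with $\delta=1/2$.

\emph{Step 2: The limiting recursion.}
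For arbitrary real coefficients $c_{t,l}$, define
\begin{equation}\label{eq:limit}
w^{(0)}=0,\qquad \bar s^{(t)}=-\mathsf Kw^{(t)},\qquad w^{(t+1)}=\sum_{l\le t}c_{t,l}\,\pi(\bar s^{(l)}).
\end{equation}
Here $\pi=\nabla\Phi$ applies the same scalar function to each coordinate. If $w$ depends only on the index $j$, then so does $\mathsf Kw$, and
\[
(\mathsf Kw)_j=N\sum_{j'}\bigl(\Theta(\mu\Gamma_{jj'})-\Theta(-\mu\Gamma_{jj'})\bigr)w_{j'}+\bigl(\Theta(1)-\Theta(\mu\Gamma_{jj})\bigr)w_j
=Nb\,(\widetilde\Gamma w)_j .
\]
In this formula $b=\Theta(\mu)-\Theta(-\mu)=2\Theta'(0)\mu+O(\mu^3)$. The matrix $\widetilde\Gamma$ is tridiagonal, with off-diagonal entries $-1$ and diagonal entries $\chi(\Gamma_{jj})$, where
\[
\chi(v)=\frac{\Theta(\mu v)-\Theta(-\mu v)+(\Theta(1)-\Theta(\mu v))/N}{b}=v+O(\mu^2)\qquad(0\le v\le2).
\]
All vectors in \eqref{eq:limit} therefore depend only on $j$.

Rows $2,\dots,Q-1$ of $\widetilde\Gamma$ are shifts of each other, and $w^{(1)}$ is constant. By induction, $w^{(t)}$ is constant on $t\le j\le Q+1-t$ for $t\ge1$. In particular,
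\begin{equation}\label{eq:flat}
w^{(t)}_T=w^{(t)}_{T+1}\qquad(0\le t\le T).
\end{equation}

\emph{Step 3: The loss stays large.}
Define $z_T=z_{T+1}=1$ and $z_{j+1}=\chi(2)z_j-z_{j-1}$ for $T<j<Q$. These numbers do not depend on $\vartheta$. Since $\chi(2)=2+O(\mu^2)$ and $\mu Q=c$ is small, induction gives $|z_{j+1}-z_j|\le C\mu^2Q$ and $z_j\in[0.9,1.1]$. Hence $|z_{Q-1}/z_Q-1|\le1/(2Q)$. By the intermediate value theorem, we can choose $\vartheta\in[1-1/Q,1+1/Q]$ with $\chi(\vartheta)=z_{Q-1}/z_Q$. Collecting the coefficient of each $w_j$ then gives
\[
\sum_{j=T+1}^Qz_j(\widetilde\Gamma w)_j=w_{T+1}-w_T\qquad\text{for all }w\in\R^Q .
\]
By \eqref{eq:flat}, $\sum_{j>T}z_j\bar s^{(t)}_j=0$ for $t\le T$. Let $\phi(u)$ be $e^u$ or $\log(1+e^u)$, according to the loss. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Phi(\bar s^{(t)})=\frac1Q\sum_{j=1}^Q\phi(\bar s_j^{(t)})\ge\frac1{1.1\,Q}\sum_{j>T}z_j\phi(\bar s^{(t)}_j)\ge\frac{0.9}{2.2}\,\phi(0)>0.28 .
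\end{equation}

\emph{Step 4: Passing to the network.}
Apply Lemma~\ref{lem:stab} with $q=\log m$ and $\rho=\max\{\alpha^{-1/2},m^{-1/2}\}$, so that $\xi\to0$. The initial outputs $F$ are of order $m^{-1/2}$ in probability. So, on events of probability tending to one, the lemma holds, $s(\theta^{(0)})=o(1)$, and $\ip{J_i}{J_{i'}}=\mathsf K_{ii'}+o(1)$.

Run \eqref{eq:limit} with the coefficients that the method actually uses. The vectors $\bar s^{(t)}$, $t\le T$, are bounded in terms of the data, $T$ and $\Lambda$. Suppose that $s(\theta^{(l)})=\bar s^{(l)}+o(1)$ and $\|\theta^{(l)}-\theta^{(0)}\|\le\rho$ for all $l\le t$. Then $\|G^{(l)}\|\le\|G^{(l)}\|_*=O(\alpha)$, so $\|\theta^{(t+1)}-\theta^{(0)}\|=O(1/\alpha)\le\rho$. By Lemma~\ref{lem:stab},
\[
s_i(\theta^{(t+1)})=-\sum_{l\le t}c_{t,l}\sum_{i'}\pi_{i'}(s(\theta^{(l)}))\ip{J_i}{\nabla g_{i'}(\theta^{(l)})}+o(1)=\bar s_i^{(t+1)}+o(1).
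\]
All error terms are uniform over $|c_{t,l}|\le\Lambda$. Induction on $t$ and \eqref{eq:jensen} finish the proof.
\end{proof}

\begin{corollary}[Exponential separation]
Take the data and the limit of Theorem~\ref{thm:lower}, with the cross-entropy loss. Fix $\beta\in[0,1)$ and $\varepsilon\in(0,1/4)$. For all large $m$, Muon with a constant step size and no weight decay reaches loss $\varepsilon$ in $O(\log^{11}n)$ iterations with probability at least $1-1/n$. Gradient-span methods need $\Omega(n^{1/4})$ iterations.
\end{corollary}

\begin{proof}
Apply setting 2 of Theorem~\ref{thm:main} with $\nu=1$ and $q=\log(8n/\varepsilon)$. Its conditions on $m$ and $\alpha$ eventually hold, because both tend to infinity. The second claim is Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion}\label{sec:disc}

A wide hidden layer can correct all $n$ samples with one update of small spectral norm, while the same correction typically has Frobenius norm of order $\sqrt n$. Muon measures its steps in the first norm. It therefore finishes training inside a small spectral ball, where the kinks of the ReLU are too weak to cause the failures known for general Lipschitz functions.

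The results have limits. They concern full-batch training at fixed depth, and the powers of $q$ are not optimized. The upper bound is perturbative: it allows weight changes that do not shrink with the width, but only of relative size $1/\polylog n$. For cross-entropy without anchored decay, we obtain $\widetilde O(1/\varepsilon)$ iterations when $m\ge n$. We do not know whether zero training error can then be reached in $\polylog n$ iterations. The lower bound holds in the kernel limit and does not cover coordinatewise methods such as Adam. Finally, the margin is optimal for $m<n$, but the factor $n/m$ in the iteration count may not be.

\appendix

\section{Probabilistic Tools}\label{app:tools}

Fix an even integer $p\in[C_*q,2C_*q]$. The constants $c,C$ in the appendices do not depend on $C_*$, which is chosen last and depends only on $L$. We call an event \emph{likely} if it fails with probability at most $Ce^{-p}$, conditionally on the layers already exposed. Each proof intersects at most $Cn^2$ likely events, so it fails with probability at most $e^{-q}/2$ when $C_*$ is large. If $q\ge\log(4n/\delta)$, a large $C_*$ also makes $e^{-p}$ times any fixed monomial in $n$, $p$ and $1/\delta$ as small as we wish. After their constants are enlarged, the width hypotheses of Lemma~\ref{lem:stab} and Proposition~\ref{prop:margin} hold with $p$ in place of $q$.

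We use standard scalar and Gaussian concentration inequalities \citep{vershynin} and two further facts. First, for i.i.d.\ variables $X_r$, symmetrization and Khintchine's inequality give
\begin{equation}\label{eq:MZ}
\Bigl\|\frac1m\sum_{r=1}^m(X_r-\E X_r)\Bigr\|_{L^p}\le C\sqrt{p/m}\,\|X_1\|_{L^p}.
\end{equation}
Second, let $X_r$ be independent positive semidefinite matrices on a space of dimension at most $n$, with $\|X_r\|_2\le b$. By the matrix Chernoff bound \citep[Theorem~1.1]{tropp}, it is likely that
\begin{equation}\label{eq:chernoff}
\Bigl\|\sum_rX_r\Bigr\|_2\le C\Bigl\|\sum_r\E X_r\Bigr\|_2+Cpb .
\end{equation}

At initialization and given $h^{\ell-1}$, the coordinates of $z^\ell$ are independent with law $\mathcal N(0,2\|h^{\ell-1}\|_2^2/m)$. For $m\ge Cp$, Bernstein's inequality makes it likely, for each sample, that
\begin{equation}\label{eq:norms}
1/2\le\|h^\ell\|_2\le2\qquad(0\le\ell\le L).
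\end{equation}
On this event, almost surely no preactivation vanishes at initialization.

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

All weights and features in this section are taken at initialization. A hat denotes normalization to unit length.

\emph{Step 1: Separation and oscillation.}
For unit vectors $x,x'$ and a standard Gaussian vector $w$, we have $2\E\,\sigma(\ip wx)\sigma(\ip w{x'})=\Psi_1(\ip x{x'})$. By \eqref{eq:arccos}, $\Psi_1$ is nonnegative and increasing, $\Psi_1(1)=1$, and $\Psi_1'\ge1/2$ on $[0,1]$. So $0\le\Psi_1(u)\le1-\delta/2$ whenever $u\le1-\delta$. Since $m\ge Cp/\delta^2$, Bernstein's inequality and induction on $\ell$ make it likely that
\[
|\ip{\hat h_i^\ell}{\hat h_j^\ell}|\le1-4^{-\ell}\delta\le1-\delta_1\qquad(i\ne j,\ \ell<L),\qquad\text{where }\delta_1=4^{-L}\delta .
\]

Let $\zeta,\zeta'$ be jointly Gaussian standard variables with correlation $u$, where $|u|\le1-\delta_1$. Then, for $\omega>0$,
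\begin{equation}\label{eq:osc}
\bigl|\E[e^{\mathrm i\omega\zeta'}\mid\zeta]\bigr|=e^{-\omega^2(1-u^2)/2}\le e^{-\omega^2\delta_1/2}.
\end{equation}
The correlation with the kink of the same variable decays only polynomially. Indeed, integration by parts on $[0,\infty)$ gives
\begin{equation}\label{eq:kink}
-\E[\cos(\omega\zeta)\sigma(\zeta)]=\frac{1+O(1/\omega)}{\sqrt{2\pi}\,\omega^2},\qquad
\E[\sin(\omega\zeta)\one\{\zeta>0\}]=\frac{1+O(1/\omega)}{\sqrt{2\pi}\,\omega}.
\end{equation}

\emph{Step 2: Dual vectors for the inputs of layer $L$.}
Write $h_i=h_i^{L-1}$, and set
\[
\omega^2=2p/\delta_1,\qquad \kappa=c/\omega^2,\qquad \mu=C\bigl(\sqrt{p/m}+e^{-p}\bigr).
\]
Thus $\kappa$ is of order $\delta/p$. We construct a matrix $V=[v_1,\dots,v_n]$, depending only on $W_1,\dots,W_{L-1}$, such that
\begin{equation}\label{eq:dual}
\|v_i\|_2\le1,\quad \ip{v_i}{h_i}\ge\kappa,\quad |\ip{v_j}{h_i}|\le\mu\ \ (j\ne i),\quad \|V\|_2^2\le C(1+pn/m).
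\end{equation}

If $L=1$, take $V=\delta X(X^\top X)^{-1}$. Then $\|V\|_2\le1$ and $V^\top X=\delta I$.

If $L\ge2$, let $\zeta_{ri}=\sqrt{m/2}\,(W_{L-1}\hat h_i^{L-2})_r$ and $V_{rj}=-m^{-1/2}\cos(\omega\zeta_{rj})$. Then $\|v_j\|_2\le1$ and
\[
\ip{v_j}{h_i}=-\sqrt2\,\|h_i^{L-2}\|_2\cdot\frac1m\sum_r\cos(\omega\zeta_{rj})\sigma(\zeta_{ri}).
\]
Given the earlier layers, this is an average of i.i.d.\ sub-Gaussian variables. Its mean is at least $2\kappa$ for $j=i$, by \eqref{eq:kink}. For $j\ne i$, the mean is at most $Ce^{-p}$ in absolute value, by \eqref{eq:osc}. The deviation from the mean is likely to be at most $C\sqrt{p/m}\le\kappa$.

The matrix $\E V^\top V$ has diagonal entries at most $1$. By \eqref{eq:osc}, its other entries are at most $e^{-p}$ in absolute value, so its norm is at most $2$. Each row of $V$ has squared norm at most $n/m$. Now \eqref{eq:chernoff} gives the last bound in \eqref{eq:dual}.

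From here on we condition on $W_1,\dots,W_{L-1}$.

\emph{Step 3: Fast oscillations are almost independent.}
The width hypothesis gives $p\mu\le\kappa/8$. Let $N\in\mathbb Z^n$ be nonzero with $\|N\|_1\le p$, and choose $i$ with $N_i\ne0$. By \eqref{eq:norms} and \eqref{eq:dual},
\begin{equation}\label{eq:integer}
\Bigl\|\sum_jN_j\hat h_j\Bigr\|_2\ge\Bigl|\sum_jN_j\ip{v_i}{\hat h_j}\Bigr|\ge\frac\kappa2-2p\mu\ge\frac\kappa4 .
\end{equation}
Put $\Omega=4p/\kappa\ge\omega$. We claim that, for a standard Gaussian vector $w$ and every $u\in\R^n$,
\begin{equation}\label{eq:khin}
\Bigl\|\sum_ju_j\sin(\Omega\ip w{\hat h_j})\Bigr\|_{L^p}\le C\sqrt p\,\|u\|_2 .
\end{equation}

To see this, write each sine as a difference of exponentials and expand the $p$-th power. The result is a combination of terms $\exp(\mathrm i\Omega\ip w{\sum_jN_j\hat h_j})$ with $\|N\|_1\le p$. The absolute values of the coefficients sum to at most $\|u\|_1^p$. The terms with $N=0$ add up to $\E(\sum_ju_j\sin\phi_j)^p$, where the $\phi_j$ are independent uniform angles. This is at most $(C\sqrt p\,\|u\|_2)^p$. By \eqref{eq:integer}, every other exponential has expectation at most $e^{-p^2/2}\le n^{-p/2}$. These terms contribute at most $\|u\|_1^pn^{-p/2}\le\|u\|_2^p$, which proves \eqref{eq:khin}.

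\emph{Step 4: The separating direction.}
Let $w_r$ be the rows of $\sqrt{m/2}\,W_L$, and let $A_{kr}$ be the entries of $\sqrt{m/2}\,W_{L+1}$. Define
\[
\psi_{rj}=\sign(A_{y_jr})\sin(\Omega\ip{w_r}{\hat h_j}),\qquad U=m^{-1/2}(\psi_{rj})\in\R^{m\times n},\qquad Y=UV^\top .
\]
The formula for the gradient in layer $L$ gives
\begin{equation}\label{eq:action}
\ip{\nabla_{W_L}F_k(\theta^{(0)},x_i)}{Y}=\frac{\sqrt2}m\sum_{r=1}^mA_{kr}\one\{\ip{w_r}{h_i}>0\}\sum_{j=1}^n\ip{v_j}{h_i}\psi_{rj}.
\end{equation}

The part with $j=i$ is $\ip{v_i}{h_i}$ times an average of i.i.d.\ sub-Gaussian variables. By \eqref{eq:kink}, this average has mean $\kappa'\one\{k=y_i\}$, where $\kappa'\ge c/\Omega\ge c\delta/p^2$. Since $m\ge Cp^5/\delta^2$, it is likely to lie within $\kappa'/8$ of its mean.

The part with $j\ne i$ is also an average of i.i.d.\ variables. By \eqref{eq:osc}, their mean is at most $Cne^{-p}$ in absolute value. Apply \eqref{eq:khin} conditionally on $A$, and use $\|A_{kr}\|_{L^p}\le\sqrt p$. This bounds the $L^p$ norm of each variable by $Cp\mu\sqrt n$. By \eqref{eq:MZ} and Markov's inequality, the absolute value of this part is likely to be at most
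\[
Cp^{3/2}\mu\sqrt{n/m}+Cne^{-p}\le\frac{Cp^2\sqrt n}{m}+Cp^{3/2}ne^{-p}\le\frac{\kappa\kappa'}8 .
\]
The last inequality uses $\kappa\kappa'\ge c\delta^2/p^3$ and $m\ge C\delta^{-2}p^5\sqrt n$.

Regard $Y$ as a tuple supported on layer $L$. For $a=(i,k)\in\A$, subtracting \eqref{eq:action} for the class $y_i$ from \eqref{eq:action} for the class $k$ gives
\begin{equation}\label{eq:unnorm}
\ip{J_a}Y\le-\tfrac34\kappa'\ip{v_i}{h_i}+\tfrac14\kappa\kappa'\le-\tfrac12\kappa\kappa'\le-c\delta^2/p^3 .
\end{equation}

\emph{Step 5: The spectral norm of $Y$.}
The vectors $\psi_r=(\psi_{rj})_j$ are i.i.d.\ and satisfy $\|\psi_r\|_2^2\le n$. As in Step 2, \eqref{eq:osc} gives $\|\E\psi_r\psi_r^\top\|_2\le2$.

If $m\ge n$, then \eqref{eq:chernoff} gives $\|U\|_2^2\le Cp$. Hence $\|Y\|_2\le\|U\|_2\|V\|_2\le Cp$.

If $m<n$, write $Y^\top Y=m^{-1}\sum_r(V\psi_r)(V\psi_r)^\top$. Apply \eqref{eq:khin} to each row of $V$, conditionally on $A$, and use the triangle inequality in $L^{p/2}$. This gives
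\[
\bigl\|\,\|V\psi_r\|_2^2\,\bigr\|_{L^{p/2}}\le Cp\|V\|_F^2\le Cpn .
\]
So, with a larger constant, each of the $m<n$ events $\{\|V\psi_r\|_2^2\le Cpn\}$ is likely. Multiply each summand of $Y^\top Y$ by the indicator of its event. The truncated summands are independent, act on the range of $V$, and have norm at most $Cpn/m$. Their expectations sum to at most $2VV^\top$. By \eqref{eq:chernoff} and \eqref{eq:dual}, we obtain $\|Y\|_2^2\le Cp^2n/m$.

In both cases $\|Y\|_2\le Cp\sqrt{1+n/m}$. By \eqref{eq:unnorm} and $p\le2C_*q$, the tuple $Z=Y/\|Y\|_2$ has the required margin.\qed

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

It suffices to prove the bounds for each function $F_k(\cdot,x_i)$, so fix $i$ and $k$. Put $\varphi=\rho^{2/3}$, so that $\varphi m\ge Cp$. Backpropagation computes
\[
b^{L+1}=e_k,\qquad u^\ell=W_{\ell+1}^\top b^{\ell+1},\qquad b^\ell=\Sigma^\ell u^\ell,\qquad \nabla_{W_\ell}F_k=b^\ell(h^{\ell-1})^\top ,
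\]
where $\Sigma^\ell=\operatorname{diag}(\sigma'(z^\ell))$. A subscript $0$ marks values at initialization.

\emph{Step 1: Bounds at initialization.}
Together with \eqref{eq:norms}, the following events are likely:
\begin{itemize}[nosep]
\item $\|W_{\ell,0}\|_2\le4$ for $\ell\ge2$;
\item $|F_k(\theta^{(0)},x_i)|\le C\sqrt{p/m}$;
\item each $z_0^\ell$ has at most $4\varphi m$ coordinates of absolute value at most $\varphi/\sqrt m$.
\end{itemize}
For the last event, each coordinate is that small with probability at most $2\varphi$, and the scalar Chernoff bound applies. It follows that $\|b_0^\ell\|_2\le C$, which proves the first two claims of the lemma.

\emph{Step 2: Few gates change.}
If $\|\theta-\theta^{(0)}\|\le\rho$, induction on $\ell$ gives $\|h^\ell-h_0^\ell\|_2\le\|z^\ell-z_0^\ell\|_2\le C\rho$. A diagonal entry of $\Sigma^\ell$ can differ from its initial value only if $|z^\ell_{0,r}|\le|z^\ell_r-z^\ell_{0,r}|$. In that case either $|z^\ell_{0,r}|\le\varphi/\sqrt m$ or $|z^\ell_r-z^\ell_{0,r}|>\varphi/\sqrt m$. So the number of entries that differ is at most $4\varphi m+C\rho^2m/\varphi^2\le C'\varphi m$.

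\emph{Step 3: Few gates carry little signal.}
Condition on the first $\ell$ layers, and let $\Pi$ be the projection orthogonal to $h_0^\ell$. The vector $b_0^{\ell+1}$ is determined by $W_{\ell+1,0}h_0^\ell$ and the later layers, so it is independent of $W_{\ell+1,0}\Pi$. By homogeneity, $\ip{b_0^{\ell+1}}{W_{\ell+1,0}h_0^\ell}=F_k(\theta^{(0)},x_i)$. Hence we may write
\[
u_0^\ell=F_k(\theta^{(0)},x_i)\frac{h_0^\ell}{\|h_0^\ell\|_2^2}+\sqrt{2/m}\,\|b_0^{\ell+1}\|_2\,\Pi\zeta
\]
with a standard Gaussian vector $\zeta$. For $S\subset[m]$, the function $\zeta\mapsto\|(\Pi\zeta)_S\|_2$ is $1$-Lipschitz and has mean at most $\sqrt{|S|}$. There are at most $\exp(C\varphi m\log(1/\varphi))$ sets with $|S|\le C'\varphi m$. By Gaussian concentration and a union bound, it is likely that
\[
\max_{|S|\le C'\varphi m}\|(u_0^\ell)_S\|_2\le C\sqrt{\varphi\log(1/\varphi)} .
\]

\emph{Step 4: Gradients.}
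We have
\[
b^\ell-b_0^\ell=\Sigma^\ell W_{\ell+1}^\top(b^{\ell+1}-b_0^{\ell+1})+\Sigma^\ell(W_{\ell+1}-W_{\ell+1,0})^\top b_0^{\ell+1}+(\Sigma^\ell-\Sigma_0^\ell)u_0^\ell .
\]
By Steps 1--3 and backward induction, $\|b^\ell-b_0^\ell\|_2\le C\sqrt{\varphi\log(1/\varphi)}$ throughout the ball. Since $\|bh^\top\|_*=\|b\|_2\|h\|_2$, the third claim follows.

\emph{Step 5: Function values.}
Along the segment from $\theta$ to $\theta'$, every preactivation is continuous and piecewise polynomial. Apart from finitely many points, the segment is thus a finite union of intervals on which each preactivation is positive, negative, or identically zero. In the last case its derivative vanishes, so the value chosen for $\sigma'(0)$ does not matter. On these intervals the derivative of $F_k$ along the segment equals $\ip{\nabla F_k}{\theta'-\theta}$. Integrating and using the third claim proves the fourth.\qed

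\end{document}
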